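# On Scheduling the Real Ratio in One Run: The Better of Model-based and Model-free Regret under Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A Dyna-style agent must decide how long to train its policy on imaginary data and when to turn to real data. The right decision depends on the unknown error of its model class, and is usually tuned over many training runs. We show that one run suffices to attain the best worst-case rate.

Consider $T$ episodes in an MDP with $d$ state-action pairs, and any finite model class $\mathcal M$ with unknown Kullback–Leibler misspecification $\sigma^2$. Suppose that a known distribution covers an optimal policy with coefficient $C$. Our framework, AuditMB, uses no resets and has regret
$$\min\{\sqrt{T\log(2|\mathcal M|)}+\sigma T,\ \sqrt{dT}\},$$
up to logarithms, $\sqrt C$ and a polynomial in the horizon. Up to the same factors, no schedule does better in the worst case, even if it knows $\sigma$. In contrast, general model selection methods that keep $\sqrt T$ regret for a correct model guarantee only $d\sqrt T$ for a wrong one.

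The result extends to Lipschitz environments and models. It extends to linear MDPs with an additive term of order $d^2$, given a model-free learner with regret of order $\sqrt{dT}$. We prove that the guarantee is impossible if the model is replaced by its optimal policy, or the dimension by the pseudo-dimension. The results are statistical and assume exact planning in the learned model.

## 1 Introduction

Model-based reinforcement learning (MBRL) learns quickly when its model class fits the environment, and stalls when it does not. Model-free reinforcement learning (MFRL) is slower but carries no model bias. Dyna-style algorithms [2, 3] try to obtain both advantages by training the policy on a mixture of real and imaginary data. The fraction $\beta$ of real data is called the *real ratio*.

Lai et al. [1] asked how this ratio should be scheduled. Their upper bound for fitted value iteration suggests that it should increase. Their method, AutoMBPO, trains a hyper-controller to maximize the sum of returns along the learning curve, which amounts to minimizing regret. Training this controller takes 100 to 200 runs of the underlying algorithm, each with its own real samples. Two questions remain. What is the best learning curve that a schedule can guarantee? And can it be obtained in a single run, with every real sample counted?

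The natural target is the lower envelope of two curves. Model-based regret grows as $\sqrt{T\log|\mathcal M|}+\sigma T$, and model-free regret as $\sqrt{dT}$. Existing theory gives reason to doubt that the envelope is attainable. A wrong model may predict the return of its own policy perfectly while overlooking a better one. Ruling this out takes exploration, which is wasted if the model is right. In multi-armed and general contextual bandits, $\sqrt T$ regret in the favorable case forces $d\sqrt T$ regret in the other [7, 8].

We show that a dynamics model escapes this trade-off when a known distribution covers an optimal policy.

- **One run attains the envelope.** For finite model classes and tabular or Lipschitz problems, AuditMB attains it up to logarithms, $\sqrt C$ and horizon factors, without knowing $\sigma$. For a correct class, the bound does not depend on the number of states. Linear MDPs need a suitable model-free learner and an additive term of order $d^2$ (Theorem 4.1, Corollary 4.1).
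- **One switch suffices.** The real ratio moves from $0$ to $1$ at most once. For fixed horizon and coverage, no schedule improves the worst-case tabular rate by more than logarithms (Theorem 6.1).
- **The model itself is needed.** A learner that is given an optimal policy, but must remain safe against bad advice, gains at most logarithmic factors (Theorem 6.2).

The main idea is to use the model to produce a certificate of its own near-optimality. The certificate concerns a single value function and a single cheap exploration policy. Real data can check it much sooner than they could solve the MDP.

## 2 Related Work

Dyna [2] and MBPO [3] mix real and imaginary data. Kalweit and Boedecker [5] adjust the mixture by uncertainty, and Nagabandi et al. [6] fine-tune a model-based policy with MFRL. The analysis of Lai et al. [1] builds on Munos and Szepesvári [4]. It samples states from a distribution that covers all policies in a discounted deterministic MDP. We study online interaction with a stochastic episodic MDP. We keep a known covering distribution, but it only has to cover one optimal policy, and we cannot reset to it.

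Online model selection is the closest line of work. Corralling and regret balancing [8, 9] turn base guarantees $\sqrt T$ and $\sqrt{dT}$ into $\sqrt T$ and $d\sqrt T$. Lee et al. [10] avoid the squaring but obtain a $T^{2/3}$ rate. For tabular MDPs with data from shifted dynamics, the bound of Wu et al. [11] under unknown bias also has a worst-case term of order $d\sqrt T$. Parikh et al. [12] study when to test a drifting simulator and show that detection has a cost. In linear contextual bandits, $\sqrt d$-sample estimators have been used for model selection [13, 14, 15], with distributional conditions or rates slower than $\sqrt T$. To our knowledge, the envelope above was not known to be attainable in MDPs.

Several of our tools have precedents. The plan in Section 4 is a version of inverse gap weighting [18]. It is related to log-barrier planning over occupancies [20] and to coverage objectives [21]. Coupling such a plan with an online density estimator follows Foster et al. [19]. The audit uses the split-sample quadratic statistics familiar from sublinear testing and estimation [16, 17]. Monitoring returns against an earlier lower bound is borrowed from Krishnamurthy et al. [22]. Our contribution is the certificate that connects these tools. It remains sound when the model mispredicts which states are visited, and its precision does not depend on the guessed model error.

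## 3 Preliminaries

### 3.1 Reinforcement Learning

The MDP has horizon $H$, a finite action set $\mathcal A$, and finite state layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state. Write $\mathcal X_h=\mathcal S_h\times\mathcal A$ and $\mathcal X=\bigcup_h\mathcal X_h$. At $x=(s,a)$, the reward and next state have joint law $P(x)$. Rewards lie in a finite subset of $[0,1/H]$, so the return $R$ of an episode lies in $[0,1]$.

For a Markov policy $\pi$, let $J(\pi)$ be its expected return and $q^\pi(x)$ its probability of visiting $x$. Let $J^*=\max_\pi J(\pi)$. The learner plays a known number $T\ge2$ of episodes from $s_1$, and
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(J^*-R_t).$$
The notation $\tilde O$ hides absolute constants and powers of $\log(HT)$.

**Assumption 3.1 (Coverage).** The learner knows $C\ge1$ and $\mu:\mathcal X\to[0,1]$, summing to one on each layer, such that some optimal policy has occupancy $q^*\le C\mu$.

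This is the coverage condition of Kakade and Langford [23], without their restart access.

### 3.2 Model-Based and Model-Free Learning

A model $M$ is a kernel on the same spaces as $P$, with expected returns $J_M$. Its error along $\pi$ is the excess log-loss
$$\Delta(M,\pi)=\sum_x q^\pi(x)\,\mathrm{KL}\big(P(x)\,\|\,M(x)\big).$$
The learner has a finite class $\mathcal M$, whose misspecification
$$\sigma^2=\min_{M\in\mathcal M}\max_\pi\Delta(M,\pi)\in[0,\infty]$$
is unknown.

Call $V$ *admissible* if $0\le V\le u_h:=(H-h+1)/H$ on $\mathcal S_h$ and $V=0$ at the terminal state. Define $\mathcal B_MV(x)=\mathbb E_{M(x)}[r+V(s')]$ and $\mathcal B=\mathcal B_P$.

**Assumption 3.2 (Dimension $d$).** One of the following holds.

(a) *Cells.* There is a known partition of $\mathcal X$ into at most $d$ cells, each inside one layer. For every admissible $V$ and every $M\in\mathcal M\cup\{P\}$, the function $\mathcal B_MV$ varies by at most $\sqrt{d/T}$ on each cell.

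(b) *Linear features.* There is a known $\phi:\mathcal X\to\mathbb R^d$ with $\|\phi\|\le1$. For every admissible $V$ and every $h$, we have $\mathcal BV=\phi^\top w$ on $\mathcal X_h$ for some $\|w\|\le2\sqrt d$.

With $d=|\mathcal X|$, case (a) holds for every MDP and every class. Case (b) holds for linear MDPs [24] and does not restrict $\mathcal M$.

When $\beta=0$, policies are computed from the learned model alone. When $\beta=1$, a model-free learner takes over and uses real data alone. We write its regret over $T$ episodes as at most $\kappa\sqrt{dT}$.

In case (a) we may take $\kappa=\tilde O(H^{3/2})$. Indeed, for per-step rewards in $[0,1]$, optimistic Q-learning on $d$ cells has regret $\tilde O(\sqrt{H^5dT}+\zeta HT)$ when $Q^*$ varies by at most $\zeta$ on each cell [25]. In case (b) we leave $\kappa$ as a parameter. Rates of order $\sqrt{dT}$ are available there under coverage of all policies [26].

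## 4 Analysis of the Real Ratio Schedule

We first describe how to plan with a model and how to audit the plan. This section treats case (a), and Appendix B gives the changes for case (b). Set
$$L=\lceil16\log(2HT)\rceil,\qquad K=2\big(H\log(2|\mathcal M|)+L\big).$$
Fix a batch size $n$ and a guess $D>0$ of the model error. Let $\varepsilon=\sqrt{CD}$ and
$$g=g(D)=\begin{cases}H\sqrt{CD}&\text{in case (a)},\\ H\sqrt{CD}+6400H(d+1)D&\text{in case (b)}.\end{cases}$$

**The plan.** For an occupancy $p$ of the model $M$, define a bonus and clipped values by
$$b(x)=\min\Big\{1,\frac{\varepsilon\mu(x)}{p(x)}\Big\},\qquad Q(x)=\min\{u_h,\ \mathcal B_MV(x)+b(x)\},\qquad V(s)=\max_aQ(s,a).\tag{1}$$
Here $b(x)=0$ if $\mu(x)=0$, and $b(x)=1$ if $\mu(x)>0=p(x)$.

A *plan* is an occupancy $p$ supported on the greedy pairs $\{x:Q(x)=V(s)\}$ of its own bonus. Let $\pi$ be a Markov policy with occupancy $p$ in $M$. Write
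$$v=V(s_1),\qquad \delta=\mathcal BV-\mathcal B_MV,\qquad q=q^\pi,\qquad \Delta=\Delta(M,\pi).$$

**Lemma 4.1 (Single Plan Bound).** *Under Assumption 3.1, every model has a plan, and every plan satisfies the following.*

*(i) $v-J_M(\pi)\le g$ and $|J(\pi)-J_M(\pi)|\le\sqrt\Delta$.*

*(ii) If $f:\mathcal X\to[-1,1]$ and $\zeta\ge0$ satisfy $\delta\le f+\zeta$, then*
$$J^*\le v+H\zeta+\frac{C}{4\varepsilon}\sum_xp(x)f(x)^2.$$

*(iii) $J^*-J(\pi)\le2g\,(1+\Delta/D)$.*

*Proof.* See Appendix A.1. ∎

Part (ii) is the certificate. Its weights are the *imaginary* occupancy $p$, whereas real data follow $q$. The audit must therefore check the visit counts as well as the residual $\delta$.

**The audit.** Suppose $K\le nD$ and $nHD\le d$. Put
$$\tau=\sqrt{nHDd},\qquad \rho=\tau/d\le1.$$
For each cell $j$, let $\lambda_j=np(j)$. Only cells with $\lambda_j\ge\rho$ are tested. For those, set $k_j=\lceil\lambda_j\rceil$ and $e_j=\mathbb E\min\{\mathrm{Poi}(\lambda_j),k_j\}$.

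A *batch* consists of $\mathrm{Poi}(n)$ real episodes of $\pi$. Keep the first $k_j$ visits to cell $j$, or all of them if there are fewer. Let $U_j$ be the number kept, and let $Y_j$ be the sum over these visits of
$$y=r+V(s')-\mathcal B_MV(x)\in[-1,1].$$
Form the vector
$$\xi=\Big(\frac{U_j-e_j}{\sqrt{e_j}},\ \frac{Y_j}{\sqrt{e_j}}\Big)_{j\text{ tested}}.$$
Two independent batches give $Z=\langle\xi,\xi'\rangle$. The audit draws $L$ independent copies of $Z$ and *accepts* if at least half are at most $500\tau$.

**Lemma 4.2 (Audit).** *Suppose Assumptions 3.1 and 3.2 hold, $K\le nD$ and $nHD\le d$. In case (b), suppose also that $d\le T$. Let $M$ be, on each layer, a mixture of members of $\mathcal M$.*

*(i) If $\Delta\le16D$, the audit accepts with probability at least $1-2e^{-L/8}$.*

*(ii) If $J^*>v+2H\sqrt{d/T}+2002\sqrt{CHd/n}$, it accepts with probability at most $2e^{-L/8}$.*

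*Proof.* See Appendices A.2 and B. ∎

Section 5 assembles plans and audits into an algorithm with the following guarantee.

**Theorem 4.1 (Single-run envelope).** *Under Assumptions 3.1 and 3.2(a), for every finite class $\mathcal M$ and without knowledge of $\sigma$, AuditMB satisfies*
$$\mathrm{Reg}(T)\le\tilde O\Big(\big(H^{3/2}\sqrt C+\kappa H\big)\,\min\big\{\sqrt{T\log(2|\mathcal M|)}+\sigma T,\ \sqrt{dT}\big\}\Big).$$
*Under Assumptions 3.1 and 3.2(b), the same holds with an additive $\tilde O(Hd^2)$.*

*Proof.* See Appendix A.4. ∎

**Corollary 4.1 (Lipschitz dynamics).** *Fix $m$ and let Assumption 3.1 hold. Suppose each $\mathcal X_h$ is a finite subset of $[0,1]^m$ of any size. Suppose $P$ and all models in $\mathcal M$ are $1$-Lipschitz on each layer, from the sup norm to total variation. Then*
$$\mathrm{Reg}(T)\le\tilde O\Big(H^3\sqrt C\,\min\big\{\sqrt{T\log(2|\mathcal M|)}+\sigma T,\ T^{\frac{m+1}{m+2}}\big\}\Big),$$
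*with a constant depending on $m$.*

Knowledge of $\mu$ and $C$ can be traded for an additive term. Let $C_{\rm cov}=\max_h\sum_{x\in\mathcal X_h}\max_\pi q^\pi(x)$ be the coverability coefficient [26].

**Corollary 4.2 (Unknown coverage).** *There is a learner that, on every finite MDP with $d=|\mathcal X|$ and without Assumption 3.1, satisfies*
$$\mathrm{Reg}(T)\le\tilde O\Big(H^{5/2}\sqrt{C_{\rm cov}}\,\min\big\{\sqrt{T\log(2|\mathcal M|)}+\sigma T,\ \sqrt{dT}\big\}+H^5d^4\Big).$$

*Proof of both corollaries.* See Appendix A.5. ∎

**Remark.** The audit resolves the squared residual to precision $\tau/n=\sqrt{HD\cdot d/n}$. Apart from $H$, this is the geometric mean of the model error $D$ and the model-free error $d/n$. The certificate multiplies it by $C/\varepsilon=\sqrt{C/D}$, and $D$ cancels. However little a good model explores, it is therefore certified to model-free accuracy. Estimating the residual to the usual precision $d/n$ would instead lead to regret of order $d\sqrt T$.

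The statistic $Z$ also has a meaning in terms of the real ratio. Mix the real statistics of one batch with the model's predictions in ratio $\beta$, and validate on a second batch. The validation loss is $\|\beta\xi-\xi'\|^2$, and its slope at $\beta=0$ is $-2Z$. Comparing $\beta=1$ with $\beta=0$ must overcome the variance of $\xi$, which can be of order $d$. The slope fluctuates only on the scale $\sqrt{Hd}$ when the model is exact. Thus the audit asks whether a small amount of real data would help.

## 5 The AuditMB Framework

AuditMB maintains a batch size $n$, an error guess $D$, and a lower bound $\ell$ on $J^*$. While $\beta=0$, all episodes are spent in trials.

### 5.1 Trial Formulation

A trial with parameters $(n,D)$ has three stages and a guard.

**Training.** For $t=1,\dots,n$, form the ensemble
$$M_t(x)=\sum_{M\in\mathcal M}w_{t,h}(M)\,M(x),\qquad x\in\mathcal X_h.$$
The weight $w_{t,h}(M)$ is proportional to the likelihood under $M$ of the layer-$h$ transitions in the trial's first $t-1$ episodes. It is uniform if all likelihoods vanish. Compute a plan for $M_t$ and play its policy $\pi_t$ once. At the end, freeze one of the $n$ plans, chosen uniformly at random.

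**Evaluation.** Play the frozen policy $n$ times. Let $\ell'$ be the mean return minus $\sqrt{L/n}$.

**Audit.** Audit the frozen plan.

**Guard.** Let $N=34Ln$. Abandon the trial as soon as it has used $N$ episodes, or the sum of $\ell-R$ over its episodes exceeds $35Ng$.

A trial that is not abandoned ends with the update $\ell\leftarrow\max\{\ell,\ell'\}$. It *passes* if, in addition, the audit accepts and $v-\ell'\le7g$.

### 5.2 Hyper-Controller

**Algorithm 1: AuditMB**

1. Set $\beta=0$, $\ell=0$ and $n=1$. Stop whenever $T$ episodes have been played.
2. Begin epoch $n$ with $D=K/n$.
3. If $nHD>d$, set $\beta=1$ and run the model-free learner for all remaining episodes.
4. Run a group of $L$ trials with parameters $(n,D)$.
5. If some trial of the group passed, double $n$ and go to step 2. Otherwise double $D$ and go to step 3.

A failed group first makes the agent explore more. The model is dropped only when the guessed error reaches the model-free level.

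Call a guess *valid* if $D\ge2\sigma^2$.

**Lemma 5.1 (Valid Trials).** *Under the conditions of Lemma 4.2, suppose $D$ is valid and $\ell\le J^*$ at the start of a trial. With conditional probability at least $1/2$, the trial passes and $\ell'\ge J^*-36g$.*

*Proof.* See Appendix A.3. ∎

## 6 Lower Bounds

This section addresses three questions. i) Could a better-tuned schedule beat the envelope? ii) Could the model-based learner be treated as a black box? iii) Could $d$ be a general measure of complexity?

All instances have $H=2$, two actions, and satisfy Assumption 3.1 with $C=4$. The letter $c$ denotes positive absolute constants. The proofs are in Appendix C.

### 6.1 Optimality of the Envelope

**Theorem 6.1.** *For all integers $d\ge6$ and $m\ge1$, and all $\sigma\ge0$, there are a tabular problem with $|\mathcal X|\le d$ and a class with $|\mathcal M|\le2^m$ such that the following holds. Every learner, even one that knows $\sigma$, has*
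$$\mathrm{Reg}(T)\ge c\min\{\sqrt{mT}+\sigma T,\ \sqrt{dT},\ T\}$$
*on some environment whose misspecification is at most $\sigma^2$.*

This is a standard construction. It applies to every rule for setting the real ratio or any other hyperparameter.

### 6.2 Importance of the Model

**Theorem 6.2.** *Let $d$ be sufficiently large and $0<W\le cT/\log d$. There are a family of MDPs with $|\mathcal X|\le d$, and a policy $\pi_0$ with the same known value in all of them, such that the following holds. Every learner with regret at most $W$ on the whole family has*
$$\mathrm{Reg}(T)\ge c\min\Big\{W,\ \frac{dT}{W\log^2d}\Big\}$$
*on some member in which $\pi_0$ is optimal.*

For $W=\tilde O(\sqrt{dT})$, this lower bound is again $\sqrt{dT}$ up to logarithms. A base learner that always proposes $\pi_0$ has zero regret on that member, yet no selector can profit from it. Given the member's model instead, AuditMB has regret $\tilde O(\sqrt T)$ there and $\tilde O(\sqrt{dT})$ on the whole family.

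### 6.3 Importance of the Value Class

**Theorem 6.3.** *Let $m\ge15$ and $0<W\le T/66$. There is a family of $2^m+1$ MDPs with a common Bellman-complete value class of pseudo-dimension at most $m+1$, and a member $M_0$, such that the following holds. Every learner that is given $\mathcal M=\{M_0\}$ and has regret at most $W$ on the whole family has*
$$\mathrm{Reg}(T)\ge c\min\{W,\ mT/W\}$$
*when $P=M_0$.*

This adapts a construction of Marinov and Zimmert [8]. It shows that Assumption 3.2 cannot be replaced by the finite pseudo-dimension used in [1].

## 7 Conclusion

Under a known covering distribution, one run attains the better of the model-based and model-free regret rates in tabular and Lipschitz problems, whatever the error of the finite model class. Linear MDPs behave in the same way, given a suitable model-free learner and up to an additive term. The schedule never decreases the real ratio, in agreement with the finding of Lai et al. [1], and a single switch is enough.

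Our optimality statement is minimax, so a gradual schedule may still do better on a particular task. We have not optimized the dependence on $H$ and $C$, and we do not bound the cost of computing the ensemble or the plan. An efficient version of the audit for deep models is left for future work.

---

# Appendix

## A Proofs

### A.1 Proof of Lemma 4.1

**Existence.** The occupancies of $M$ form a nonempty compact convex set. The functions $b,Q,V$ in (1) are continuous in $p$. Map $p$ to the set of occupancies $p'$ with
$$\sum_xp'(x)\big(V(s)-Q(x)\big)=0.$$
This set is convex and contains the occupancy of any greedy policy. The map has a closed graph, so Kakutani's theorem gives a fixed point. Since $V(s)\ge Q(x)$, a fixed point is a plan. Its $V$ is admissible, so $r+V(s')\in[0,u_h]$ and $|\delta|\le1$.

**Part (i).** Telescoping in $M$ and using the greedy support,
$$v-J_M(\pi)=\sum_xp(x)\big(Q(x)-\mathcal B_MV(x)\big)\le\sum_xp(x)b(x)\le H\varepsilon.$$
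By the chain rule, $\Delta$ is the KL divergence between the real and imaginary trajectory laws of $\pi$. Pinsker's inequality gives $|J(\pi)-J_M(\pi)|\le\sqrt\Delta$. We also have
$$\sum_xq(x)\delta(x)^2\le\frac\Delta2,\qquad \sum_{x\in\mathcal X_h}\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2\le\Delta\quad\text{for each }h.\tag{2}$$
The first bound is Pinsker's inequality at each $x$. The second uses data processing and the bound of squared Hellinger distance by KL divergence. It remains true after merging pairs into cells.

**Part (ii).** Since $\mathcal BV\le u_h$ on $\mathcal X_h$,
$$\mathcal BV-Q\le(\delta-b)_+\le\zeta+(f-b)_+.$$
Telescoping along the optimal policy in the real MDP gives
$$J^*-v=\sum_xq^*(x)\big(\mathcal BV(x)-V(s)\big)\le H\zeta+C\sum_x\mu(x)\big(f(x)-b(x)\big)_+.$$
Terms with $\mu(x)=0$ or $b(x)=1$ vanish. In the other terms $b\ge\varepsilon\mu/p>0$, and
$$(f-b)_+\le\frac{f^2}{4b}\le\frac{pf^2}{4\varepsilon\mu}.$$

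**Part (iii).** From $p\le2q+2(\sqrt p-\sqrt q)^2$ and (2), we get $\sum_x p\,\delta^2\le3H\Delta$. Combine (i) with (ii) for $f=\delta$ and $\zeta=0$:
$$J^*-J(\pi)\le g+\sqrt\Delta+\frac{3CH\Delta}{4\varepsilon}.$$
Finally, $\sqrt\Delta\le\frac g2(1+\Delta/D)$ and $CH\Delta/\varepsilon\le g\Delta/D$. ∎

### A.2 Proof of Lemma 4.2 in Case (a)

The conditions $K\le nD$ and $nHD\le d$, together with $K\ge H$, imply
$$nHD/\rho=\tau,\qquad H/\rho\le\tau,\qquad H\le nHD\le\tau,\qquad H^2d\le\tau^2.\tag{3}$$

For each cell put $\nu_j=nq(j)$. Let $f_j$ be the $q$-average of $\delta$ on the cell, and set $f_j=1$ if $q(j)=0$. Layerwise mixtures inherit Assumption 3.2(a), so $\delta\le f_j+2\sqrt{d/T}$ on cell $j$.

For a tested cell define
$$\Psi_j(\nu)=\mathbb E\min\{\mathrm{Poi}(\nu),k_j\},\qquad \alpha_j=\Psi_j(\nu_j).$$
Then $e_j=\Psi_j(\lambda_j)$. We omit the index $j$ where possible.

**Step 1: Capped Poisson counts.** If $\lambda\le1$, then $e_j=1-\exp(-\lambda)\ge\lambda/2$. If $\lambda>1$ and $X\sim\mathrm{Poi}(\lambda)$, then
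$$e_j\ge\mathbb E\min\{X,\lambda\}=\lambda-\tfrac12\mathbb E|X-\lambda|\ge\lambda-\tfrac12\sqrt\lambda\ge\lambda/2.$$
Since $\lambda_j\ge\rho$ and $\rho\le1$, it follows that
$$e_j\ge\lambda_j/2\ge\rho/2,\qquad k_j/e_j\le4/\rho.\tag{4}$$
For $X\sim\mathrm{Poi}(\nu)$,
$$\nu\Psi'(\nu)=\nu\Pr(X\le k-1)=\mathbb E[X\mathbf 1\{X\le k\}]\le\Psi(\nu)\le\nu.\tag{5}$$
Hence $0\le(\sqrt\Psi)'\le1/(2\sqrt\nu)$, which gives
$$|\sqrt{\alpha_j}-\sqrt{e_j}|\le|\sqrt{\nu_j}-\sqrt{\lambda_j}|.\tag{6}$$

**Step 2: The mean.** Each episode visits exactly one cell per layer. By Poisson thinning, the lists of visits to different cells of one layer are independent. The list of cell $j$ has length $\mathrm{Poi}(\nu_j)$, and its values $y$ are i.i.d. with mean $f_j$. Thus $\mathbb EU_j=\alpha_j$, $\mathbb EY_j=\alpha_jf_j$, and
$$F:=\mathbb EZ=\sum_{j\text{ tested}}\frac{(\alpha_j-e_j)^2+\alpha_j^2f_j^2}{e_j}.$$

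Because $e_j|f_j|\le|\alpha_j-e_j|+\alpha_j|f_j|$, each summand is at least $e_jf_j^2/2\ge\lambda_jf_j^2/4$. The untested cells have $\sum\lambda_j\le\rho d=\tau$. Therefore
$$n\sum_jp(j)f_j^2\le4F+\tau.\tag{7}$$

For an upper bound, use $\alpha_j\le\min\{k_j,\nu_j\}$, $e_j\le k_j$, (4) and (6):
$$\frac{\alpha_j^2f_j^2}{e_j}\le\frac4\rho\nu_jf_j^2,\qquad \frac{(\alpha_j-e_j)^2}{e_j}\le\frac{16}\rho\big(\sqrt{\nu_j}-\sqrt{\lambda_j}\big)^2.$$
Summing, and applying Jensen's inequality, (2) and (3), gives
$$F\le18nH\Delta/\rho=18\tau\Delta/D.\tag{8}$$

**Step 3: The variance.** The Poisson Poincaré inequality states that $\mathrm{Var}\,G(X)\le\nu\,\mathbb E(G(X+1)-G(X))^2$ for $X\sim\mathrm{Poi}(\nu)$. With (5), it gives $\mathrm{Var}\,U_j\le\alpha_j$. Consequently
$$\mathrm{Var}\,Y_j=\alpha_j\mathrm{Var}(y)+f_j^2\,\mathrm{Var}\,U_j\le\alpha_j\mathbb Ey^2\le\alpha_j.$$
Both coordinates of $\xi$ for cell $j$ thus have variance at most $\alpha_j/e_j$. By (4),
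$$\frac{\alpha_j}{e_j}\le\frac4\rho,\qquad \Big(\frac{\alpha_j}{e_j}\Big)^2\le2+\frac4\rho\cdot\frac{(\alpha_j-e_j)^2}{e_j}.$$

A product of two independent copies of a variable with mean $m$ and variance $s$ has variance $s^2+2m^2s$. The variances of the coordinate products in $Z$ therefore sum to at most $4d+16F/\rho$.

Group these products by layer and coordinate type. There are $2H$ groups, and the terms within each group are independent. Cauchy–Schwarz and (3) give
$$\mathrm{Var}\,Z\le2H(4d+16F/\rho)\le8\tau^2+32\tau F.\tag{9}$$

**Step 4: The decision.** By (9) and Chebyshev's inequality:

- If $F\le288\tau$, then $\Pr(Z>500\tau)\le1/4$.
- If $F\ge1000\tau$, then $\Pr(Z\le500\tau)\le1/4$.

In either case, Hoeffding's inequality shows that the vote errs with probability at most $e^{-L/8}$.

If $\Delta\le16D$, then (8) gives $F\le288\tau$, which proves (i). If $F<1000\tau$, then (7) and Lemma 4.1(ii) give
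$$J^*\le v+2H\sqrt{d/T}+\frac{C}{4\varepsilon}\cdot\frac{4001\tau}{n}\le v+2H\sqrt{d/T}+1001\sqrt{CHd/n}.$$
So the hypothesis of (ii) forces $F\ge1000\tau$, which proves (ii). ∎

### A.3 Proof of Lemma 5.1

We analyze the trial without its guard, and show that the guard would not have intervened.

We first apply the usual bound for Bayesian mixtures [27]. Let $M^\circ$ attain $\sigma^2$. On each layer, the product over $t$ of the ensemble's predictive probabilities equals the average likelihood over $\mathcal M$. This is at least the likelihood of $M^\circ$ divided by $|\mathcal M|$. Taking logarithms and expectations, and summing over layers,
$$\mathbb E\sum_{t=1}^n\Delta(M_t,\pi_t)\le H\log|\mathcal M|+n\sigma^2\le nD.$$

Each of the following four events fails with probability at most $1/16$.

1. The training errors satisfy $\sum_t\Delta(M_t,\pi_t)\le16nD$.
2. The frozen plan has $\Delta\le16D$.
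3. The audit uses fewer than $32Ln$ episodes.
4. Over the first $N$ episodes of the trial, all partial sums of $J(\pi_t)-R_t$ are at most $2\sqrt N$.

The first three follow from Markov's inequality, and the third is certain in case (b). The fourth is Kolmogorov's maximal inequality for a martingale whose increments have variance at most $1/4$.

The evaluation mean is within $\sqrt{L/n}$ of $J(\pi)$, except with probability $2e^{-2L}$. Given event 2, the audit accepts except with probability $2e^{-L/8}\le1/8$. So all six events hold with probability at least $1/2$.

On these events the trial uses fewer than $N$ episodes. By Lemma 4.1(iii), its nonnegative gaps $J^*-J(\pi_t)$ sum to at most $34Ng$. Also $g\ge\sqrt D\ge\sqrt{L/n}$, so $2\sqrt N\le Ng$. Since $\ell\le J^*$, every partial sum of $\ell-R_t$ is at most $35Ng$. The trial is therefore not abandoned.

Finally, Lemma 4.1 gives
$$v-\ell'\le g+4\sqrt D+2\sqrt{L/n}\le7g,\qquad J^*-\ell'\le34g+2\sqrt{L/n}\le36g.\qquad∎$$

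### A.4 Proof of Theorem 4.1

The regret is at most $T$. We may therefore assume $\sigma\le1$ or $d\le T$, and in case (b) that $d\le T$.

**The good event.** Let $\mathcal E$ be the event that the following hold for all trials and groups completed within the $T$ episodes.

- Every $\ell'$ is at most $J^*$.
- Every accepted plan satisfies $J^*\le v+2H\sqrt{d/T}+2002\sqrt{CHd/n}$.
- Every group with a valid guess contains a passing trial with $\ell'\ge J^*-36g$.

At most $T$ trials and $T$ groups are started. Hoeffding's inequality, Lemma 4.2(ii) and Lemma 5.1 give
$$\Pr(\mathcal E^c)\le T\big(e^{-2L}+2e^{-L/8}+2^{-L}\big)\le1/T.$$
We work on $\mathcal E$, and write
$$E_n=\min\{\sqrt{K/n}+\sigma,\ \sqrt{d/n}\},\qquad g_n=g(4E_n^2).$$
An epoch $n\ge2$ follows a passing trial of at least $n$ episodes. Hence every epoch has $n\le T$.

**The guesses are small.** A guess is doubled only when it is invalid. Every guess that reaches step 3 therefore satisfies
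$$D\le\max\{K/n,\ 4\sigma^2\}.\tag{10}$$
Those that reach step 4 also satisfy $D\le d/n$. So every trial of epoch $n$ has $D\le4E_n^2$ and $g\le g_n$. Since $\sigma\le1$ or $d\le T$, an epoch has at most $1+\log_2(4T)\le L$ groups.

**The lower bound $\ell$ is accurate.** We claim that $0\le J^*-\ell\le O(g_n)$ throughout epoch $n$. The left inequality holds on $\mathcal E$. The right one is clear when $E_n\ge1$, which includes $n=1$. Otherwise there are two cases.

Suppose $E_n=\sqrt{d/n}$. Epoch $n/2$ had a passing trial, with $D\le2d/n\le4E_n^2$. Hence
$$J^*-\ell\le7g_n+2H\sqrt{d/T}+2002\sqrt{2CHd/n}=O(g_n).$$

Suppose instead that $E_n=\sqrt{K/n}+\sigma<1$. Then $K\ge2\sigma^2$, so the first guess of epoch $1$ was valid. Let $n^\circ<n$ be the last earlier epoch whose first guess was valid. Either $n^\circ=n/2$, or $K/(2n^\circ)<2\sigma^2$. In both cases $K/n^\circ\le4E_n^2$. The first group of epoch $n^\circ$ then ensured $J^*-\ell\le36g_n$.

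**Regret before the switch.** By the guard, every trial of epoch $n$, whether completed or not, satisfies
$$\sum(J^*-R_t)\le N(J^*-\ell)+35Ng+1=O(Ln\,g_n).$$
An epoch has at most $L^2$ trials. Moreover $g_n=2H\sqrt C\,E_n$, plus $O(Hd^2/n)$ in case (b). Summing over powers of two $n\le T$ gives
$$O\Big(L^3H\sqrt C\,\min\{\sqrt{KT}+\sigma T,\ \sqrt{dT}\}\Big),\tag{11}$$
plus $O(L^4Hd^2)$ in case (b). The event $\mathcal E^c$ adds at most $1$ in expectation.

**Regret after the switch.** A switch on $\mathcal E$ requires $d<nHD\le H\max\{K,4T\sigma^2\}$, by (10). This implies the deterministic inequality
$$\sqrt{dT}\le2\sqrt H\,\big(\sqrt{KT}+\sigma T\big).\tag{12}$$
If (12) fails, a switch has probability at most $1/T$ and contributes at most $1$. If (12) holds, the model-free learner contributes at most
$$\kappa\sqrt{dT}\le2\kappa\sqrt H\,\min\{\sqrt{KT}+\sigma T,\ \sqrt{dT}\}.$$
Add this to (11), and use $K=O(HL\log(2|\mathcal M|))$. ∎

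### A.5 Proofs of the Corollaries

**Corollary 4.1.** Partition each layer by a grid of side $\zeta=T^{-1/(m+2)}$, and take $d=H\lceil1/\zeta\rceil^m$. Since $r+V(s')\in[0,1]$, each $\mathcal B_MV$ varies by at most $\zeta\le\sqrt{d/T}$ on a cell. Also $\sqrt{dT}\le2^{m/2}\sqrt H\,T^{(m+1)/(m+2)}$. Apply Theorem 4.1 with $\kappa=\tilde O(H^{3/2})$. ∎

**Corollary 4.2.** We may assume $d\le T$. Let $\bar q(x)=\max_\pi q^\pi(x)$. For each $x$, run the tabular model-free learner $L$ times, for $n_0$ episodes each, with the artificial reward $1/H$ at $x$ and $0$ elsewhere. Choose $n_0=\tilde O(H^5d^3)$ such that
$$\kappa H\sqrt{d/n_0}\le\frac1{8d},\qquad \sqrt{L/n_0}\le\frac1{4d}.$$

By Markov's inequality, a run's average probability of visiting $x$ is at least $\bar q(x)-1/(4d)$ with probability at least $1/2$. By the Azuma–Hoeffding inequality, its visit frequency is within $1/(4d)$ of that average, except with probability $2e^{-2L}$.

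Let $\hat q(x)$ be the largest of the $L$ frequencies, plus $1/(2d)$. With probability at least $1-1/T$,
$$\bar q(x)\le\hat q(x)\le\bar q(x)+1/d\qquad\text{for all }x.$$
Normalize $\hat q$ on each layer to obtain $\mu$. Assumption 3.1 then holds with $C=\max_h\sum_{\mathcal X_h}\hat q\le C_{\rm cov}+1$. This stage uses $dLn_0=\tilde O(H^5d^4)$ episodes. Run AuditMB afterwards. ∎

## B Linear Features

We modify the plan and the audit so that Lemmas 4.1 and 4.2 hold in case (b). Appendices A.3 and A.4 already cover both cases. Put $\eta=6400D$ and $\lambda_0=1/(10nd)$.

### B.1 The Plan

Besides $p$, take $(d+1)\times(d+1)$ matrices with $\lambda_0I\preceq\Lambda_h\preceq(1+\lambda_0)I$. Working backwards in $h$, define on $\mathcal X_h$
$$\varphi=\frac{(\phi,\ \mathcal B_MV)}{\sqrt2},\qquad \chi=\frac1{\max\{1,\ \eta\varphi^\top\Lambda_h^{-1}\varphi\}},\qquad \psi=\sqrt\chi\,\Lambda_h^{-1/2}\varphi.$$
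In (1), replace the bonus $b$ by $\min\{1,\ b+\eta\varphi^\top\Lambda_h^{-1}\varphi\}$. All these quantities are continuous in $(p,\Lambda)$, and $\|\varphi\|\le1$.

Extend the map of Appendix A.1 by
$$\Lambda_h\mapsto\lambda_0I+\sum_{\mathcal X_h}p\,\chi\,\varphi\varphi^\top,$$
a regularized form of Maronna's scatter equation [28]. This preserves the domain, so Kakutani's theorem still applies. At a fixed point,
$$\Sigma_h^p:=\sum_{\mathcal X_h}p\,\psi\psi^\top=I-\lambda_0\Lambda_h^{-1},\qquad \eta\|\psi\|^2=\min\{1,\ \eta\varphi^\top\Lambda_h^{-1}\varphi\}.$$

The added bonus thus has total $p$-weight at most $\eta\sum_h\mathrm{tr}\,\Sigma_h^p\le H\eta(d+1)$. This proves Lemma 4.1(i) with the stated $g$.

Wherever $\chi<1$, the new bonus equals $1$. The proof of Lemma 4.1(ii) therefore gives the stronger bound in which $p$ is replaced by $p\chi$. Part (iii) follows as before.

### B.2 The Audit

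First play $n$ episodes, and let $\hat\Sigma_h$ be the empirical mean of $\psi\psi^\top$ on layer $h$. Reject if $\|\hat\Sigma_h-\Sigma_h^p\|>1/4$ for some $h$, in operator norm.

Otherwise take the same vote as in Section 4, using batches of exactly $n$ episodes and
$$\xi_h=\frac1{\sqrt n}\sum_{i=1}^n\sqrt{\chi(x_{i,h})}\,\psi(x_{i,h})\,y_{i,h},\qquad Z=\sum_h\langle\xi_h,\xi_h'\rangle.$$

*Proof of Lemma 4.2 in case (b).*

**Step 1: The covariance check.** Let $\Sigma_h^q=\sum_{\mathcal X_h}q\,\psi\psi^\top$ and $m_h=\max\{1,\|\Sigma_h^q\|\}$. Since $\|\psi\|^2\le1/\eta$, the matrix Bernstein inequality [29] gives
$$\Pr\big(\|\hat\Sigma_h-\Sigma_h^q\|\ge s\big)\le2(d+1)\exp\Big(-\frac{n\eta s^2}{2(\|\Sigma_h^q\|+s/3)}\Big).$$
Take $s=m_h/10$, and use $n\eta\ge6400L$ and $d\le T$. With probability at least $1-e^{-L/8}$, we have $\|\hat\Sigma_h-\Sigma_h^q\|\le m_h/10$ for all $h$.

On this event, passing the check implies $m_h\le5/4+m_h/10$, and hence
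$$\|\Sigma_h^q-\Sigma_h^p\|\le1/2\qquad\text{for all }h.\tag{13}$$
So if (13) is false, the audit accepts with probability at most $e^{-L/8}$.

Conversely, suppose $\Delta\le16D$. For a unit vector $z$, the triangle inequality and (2) give
$$\Big|\sqrt{z^\top\Sigma_h^qz}-\sqrt{z^\top\Sigma_h^pz}\Big|\le\sqrt{\Delta/\eta}\le1/20.$$
Then $\|\Sigma_h^q-\Sigma_h^p\|\le0.11$. Thus (13) holds, and the check passes on the event above. We may assume (13) from now on, so that $\Sigma_h^q\preceq\frac32I$.

**Step 2: The vote.** By Assumption 3.2(b), $\delta=\varphi^\top w_h$ on $\mathcal X_h$ for some $w_h$ with $\|w_h\|^2\le10d$. Put $z_h=\Lambda_h^{1/2}w_h$. Then
$$\sqrt\chi\,\delta=\psi^\top z_h,\qquad \mathbb E\xi_h=\sqrt n\,\Sigma_h^qz_h,\qquad \mathrm{Cov}(\xi_h)\preceq\tfrac32I.$$
Hence $F:=\mathbb EZ=n\sum_h\|\Sigma_h^qz_h\|^2$.

For independent copies of a vector with mean $m$ and covariance $S$, the inner product has variance $2m^\top Sm+\mathrm{tr}\,S^2$. Cauchy–Schwarz over layers gives
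$$\mathrm{Var}\,Z\le3HF+\tfrac94H^2(d+1).$$
By (3), this is at most $8\tau^2+32\tau F$. The decision rule of Appendix A.2, Step 4, therefore applies.

If $\Delta\le16D$, then (2) gives $F\le\frac32n\sum_x q\chi\delta^2\le12nD\le12\tau$. This proves (i).

For (ii), write
$$z_h=\Sigma_h^qz_h+(\Sigma_h^p-\Sigma_h^q)z_h+\lambda_0\Lambda_h^{-1/2}w_h.$$
The last term has norm at most $\sqrt{\lambda_0}\|w_h\|\le n^{-1/2}$. By (13), $\|z_h\|^2\le8\|\Sigma_h^qz_h\|^2+8/n$. Therefore
$$n\sum_xp\chi\delta^2\le n\sum_h\|z_h\|^2\le8F+8\tau.$$
If $F<1000\tau$, the strengthened Lemma 4.1(ii) yields $J^*\le v+2002\sqrt{CHd/n}$. The hypothesis of (ii) thus forces $F\ge1000\tau$. ∎

## C Proofs of the Lower Bounds

All instances have the following form, with actions $\pm1$ and a parameter $\theta\in[-1,1]^S$.

- At $s_1$, one action *stays*. It pays $(1+\vartheta)/4$, for a known $\vartheta\in[-1,1]$, and leads to a state with no reward.
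- The other action *enters*. It pays nothing and leads to a uniformly random state $i\in[S]$.
- At state $i$, action $a$ pays $1/2$ with probability $(1+a\theta_i)/2$, and $0$ otherwise.

Thus $|\mathcal X|=2S+4$. Let $\mu$ be uniform at $s_1$. On the second layer, let it spread half its mass over the two pairs of the rewardless state, and half over the other pairs. Assumption 3.1 holds with $C=4$.

Entering is worth at most $(1+\bar\theta)/4$, where $\bar\theta=\frac1S\sum_i|\theta_i|$, and this value is attained. Whichever action follows, an entry reveals exactly one independent observation $(i,o)$, with $o\in\{\pm1\}$ and $\mathbb E[o\mid i]=\theta_i$.

### C.1 Proof of Theorem 6.1

Take $\vartheta=-1$, and draw $\theta$ uniformly from $\{\pm\omega\}^S$, where $\omega\le\min\{1/2,\sqrt{S/(6T)}\}$.

Flipping one coordinate changes the law of $T$ observations by at most $3\omega^2T/S\le1/2$ in KL divergence, and so by at most $1/2$ in total variation. In every episode, the action that the learner would take at state $i$ is therefore wrong with probability at least $1/4$. A wrong action costs $\omega/2$, and staying costs at least as much. The average regret is at least $\omega T/8$.

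Let $S_0=\lfloor(d-4)/2\rfloor$. We apply this bound twice.

First take $S=\min\{m,S_0\}$ and the largest allowed $\omega$, and let $\mathcal M$ contain all $2^S$ instances. The misspecification is zero, and the regret is at least $c\min\{\sqrt{mT},\sqrt{dT},T\}$.

Next take $S=S_0$ and $\omega=\min\{1/2,\sigma,\sqrt{S/(6T)}\}$, and let $\mathcal M$ contain only $\theta=0$. The misspecification is at most $\omega^2\le\sigma^2$, and the regret is at least $c\min\{\sigma T,\sqrt{dT},T\}$.

The larger of the two bounds proves the theorem. ∎

### C.2 A Reduction to Testing

**Lemma C.1.** *Let $\gamma=33W/T$ and $1\le n\le T/2$. Let $\Pi_0,\Pi_1$ be priors with*
$$\Pi_0(\bar\theta\le\vartheta-\gamma)\ge\tfrac{15}{16},\qquad \Pi_1(\bar\theta\ge\vartheta+\gamma)\ge\tfrac{15}{16}.$$
*Suppose the laws of $n$ observations under the two priors are within $1/8$ in total variation. Then a learner with regret at most $W$ on the support of $\Pi_1$ has regret at least $\gamma n/16$ at some $\theta$ in the support of $\Pi_0$ with $\bar\theta\le\vartheta-\gamma$.*

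*Proof.* Let $G$ be the event that the learner enters more than $n$ times. It is determined by the first $n$ observations and the learner's randomness. Hence
$$\Pr\nolimits_0(G,\ \bar\theta\le\vartheta-\gamma)+\Pr\nolimits_1(G^c,\ \bar\theta\ge\vartheta+\gamma)\ge3/4.$$
On the second event the learner stays at least $T/2$ times, each at a cost of at least $\gamma/4$. If that event had probability at least $1/4$, the regret would be at least $\gamma T/32>W$. So the first event has probability at least $1/4$. On it, each of more than $n$ entries costs at least $\gamma/4$. ∎

### C.3 Proof of Theorem 6.2

We use the following moment-matching result [30, Lemma 1]. For every even $k$, there are two probability measures on $[-1,1]$ whose moments agree through order $k$ and whose expectations of $|t|$ differ by $2\delta_k$. Here $\delta_k$ is the error of the best uniform approximation of $|t|$ by polynomials of degree $k$. Bernstein's theorem gives $\delta_k\ge c/k$.

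Take $S=\lfloor(d-4)/2\rfloor$, $k=2\lceil\log_2(32S)\rceil$, $\gamma=33W/T$ and $\omega=2\gamma/\delta_k$. The condition on $W$ ensures $\omega\le1$. Under $\Pi_0$ and $\Pi_1$, draw the coordinates $\theta_i/\omega$ independently from the two measures, with the larger absolute mean under $\Pi_1$.

The two means of $\bar\theta$ differ by $4\gamma$. Let $\vartheta$ be their midpoint. By Chebyshev's inequality, $\bar\theta$ deviates from its mean by more than $\gamma$ with probability at most $1/(S\delta_k^2)$. This is at most $1/16$ for large $d$.

Let $n=\min\{\lfloor S/(2\omega^2)\rfloor,\lfloor T/2\rfloor\}$, and first draw $\mathrm{Poi}(2n)$ observations. The counts at different states are then independent. Put $\lambda=2n/S$, so that $\lambda\omega^2\le1$.

At a state with parameter $t$, the counts $N_\pm$ of the outcomes $\pm1$ have likelihood ratio
$$\mathcal L_t=(1+t)^{N_+}(1-t)^{N_-}$$
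with respect to $t=0$. A direct computation gives $\mathbb E_0[\mathcal L_t\mathcal L_{t'}]=\exp(\lambda tt')$. Expand the exponential and use the matching moments. The squared $L^2$ distance between the two mixed likelihood ratios is at most
$$4\sum_{j>k}\frac{(\lambda\omega^2)^j}{j!}\le8\cdot2^{-k}.$$
The total variation distance is thus at most $\sqrt2/(32S)$ per state, and less than $1/16$ in total. Since $\Pr(\mathrm{Poi}(2n)\ge n)\ge1/2$, the distance for exactly $n$ observations is at most $1/8$.

Let the family consist of all $\theta\in[-1,1]^S$, and let $\pi_0$ stay. Lemma C.1 gives regret at least
$$\frac{\gamma n}{16}\ge c\min\Big\{W,\ \frac{dT}{W\log^2d}\Big\}$$
at a member with $\bar\theta<\vartheta$. There $\pi_0$ is optimal. ∎

### C.4 Proof of Theorem 6.3

Take $S=2^m$ and $\vartheta=\gamma=33W/T\le1/2$. Let $M_0$ be the instance $\theta=0$, and let $\Pi_0$ be the point mass at it. Let $\Pi_1$ be uniform over the rows of an $S\times S$ Hadamard matrix, each multiplied by $2\gamma$.

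The family has $2^m+1$ optimal action-value functions on the second layer and two on the first. Their product is closed under the Bellman operator of every member. It has fewer than $2^{m+2}$ elements, so its pseudo-dimension is at most $m+1$.

Let $n=\min\{\lfloor m/(8\gamma^2)\rfloor,\lfloor T/2\rfloor\}$. By orthogonality of the rows, the $\chi^2$ divergence of the law of $n$ observations under $\Pi_1$ from that under $\Pi_0$ is
$$\mathbb E_{\theta,\theta'\sim\Pi_1}\Big(1+\frac{\langle\theta,\theta'\rangle}S\Big)^n-1=\frac{(1+4\gamma^2)^n-1}{2^m}\le\frac{e^{m/2}}{2^m}\le\frac1{16}.$$
The total variation distance is therefore at most $1/8$. Lemma C.1 gives regret at least $\gamma n/16\ge c\min\{W,mT/W\}$ at $M_0$. ∎
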